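# A Short Convergence Proof for VR-SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang et al. proved that their method VR-SGD converges at rate $\mathcal O(1/T)$ on convex composite finite sums, and linearly on strongly convex ones. We give a simpler proof. After a change of the objective's terms that leaves the iterates unchanged, the solution minimizes every component and the regularizer separately. The input of the proximal operator is then a convex combination of a gradient step and a centered noise step. This yields one inequality that telescopes as it stands. It covers smooth and non-smooth objectives, both snapshot rules and mini-batches, with constants at least as good as the original ones. It also widens the range of learning rates in the convex case from $\eta<1/(5L)$ to $\eta<1/(2L)$, and gives a linear rate without the assumption on the iterates used in the original analysis.

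## 1 Introduction

This paper concerns composite finite-sum problems,

$$\min_{x\in\mathbb R^d}\;F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with smooth convex losses $f_i$ and a convex regularizer $g$ that need not be differentiable. Ridge regression, Lasso and regularized logistic regression all have this form.

### 1.1 Stochastic Variance Reduction

Stochastic gradient descent (SGD) samples one component per step, and in general its noise forces the learning rate to decay. SVRG [2] and Prox-SVRG [3] keep the learning rate constant by correcting each sample with gradients taken at a *snapshot*, which is refreshed once per epoch.

VR-SGD, due to Shang et al. [1], takes the average of an epoch as the next snapshot and continues from the last iterate. The main result of [1] is the convergence guarantee for this method. It is stated case by case in Theorems 1–4 of [1], with further cases in Theorems 6 and 7 and Corollary 4 of its supplement. We prove all of these. Theorem 5 of [1] concerns a separate momentum algorithm and is not treated here.

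### 1.2 Our Contributions

- We derive every case from one inequality, Lemma 1. Its proof omits the main steps of the usual proximal argument, as Table 1 shows.
- The resulting bounds imply those of [1] for all parameters admitted there, and they allow larger learning rates.
- A few more lines give linear convergence for strongly convex $F$ with no hypothesis on the iterates.

**Table 1.** The usual proximal argument and the present one.

| | Usual argument [1], [4], [5] | This paper |
|---|---|---|
| Variance bound | for the whole estimator, at two points | for one sampled gradient, at the snapshot |
| Descent inequality between consecutive iterates | needed | not needed |
| Inner product of the noise with the next iterate | must be bounded | does not arise |
| Current objective gap on the right-hand side | must be absorbed, leaving boundary terms | does not arise |

## 2 Preliminary and Related Work

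The norm is Euclidean, $n\ge2$, and $x^*$ is a minimizer of $F$. The function $g$ is proper, closed and convex. For $I\subseteq\{1,\dots,n\}$ we write $f_I=\frac1{|I|}\sum_{i\in I}f_i$.

### 2.1 Basic Assumptions

**Assumption 1 (Smoothness).** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

Some statements in [1] leave the convexity of the $f_i$ implicit. The proofs there use it, and Appendix C shows that it cannot be dropped.

**Assumption 2 (Strong convexity).** $F$ is $\mu$-strongly convex with $\mu>0$. We use only the consequence $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$.

We need two textbook facts. First, a convex function $h$ with an $L$-Lipschitz gradient satisfies, for all $x$ and $y$ [6, Theorem 2.1.5],

$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2.\tag{2}$$

Second, let $a_1,\dots,a_n$ be vectors with mean $\bar a$, and let $I$ be a uniformly random subset of size $b$. The variance formula for sampling without replacement gives

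$$\mathbb E\Big\|\frac1b\sum_{i\in I}a_i-\bar a\Big\|^2=\frac\delta n\sum_{i=1}^n\|a_i-\bar a\|^2\le\frac\delta n\sum_{i=1}^n\|a_i\|^2,\qquad \delta=\frac{n-b}{(n-1)b}.\tag{3}$$

Without mini-batches, $b=\delta=1$.

### 2.2 Related Work

The closest analysis to that of [1] is by Allen-Zhu and Yuan [4]. They use the same snapshot and starting points, with growing epochs, and they telescope across epochs as we do. Both analyses descend from Xiao and Zhang [3]. A recent compact exposition for Prox-SVRG [5] still takes all four steps in Table 1.

For $g=0$, one can instead expand the squared distance to $x^*$, as Johnson and Zhang did [2]. In that setting Lei, Wang and Yuan [7] write the update as an SGD step plus a zero-mean correction, and they already reach $\eta<1/(2L)$ with a randomly chosen snapshot. For general $g$, the proximal operator can be removed by nonexpansiveness [8], but this discards the value of $g$ and so does not directly bound $F-F(x^*)$. Our argument keeps that value while staying as short as the unregularized one.

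Also for $g=0$, Sebbouh et al. [9] prove a linear rate for any epoch length without resetting the iterate, using snapshot weights that depend on $\mu$. Theorem 2(b) borrows their idea of adding the snapshot gap to a distance. Allen-Zhu and Yuan [4] remark, without proof, that their starting point also works under strong convexity.

Our other ingredients have precedents too.

- Subtracting the tangent of $f_i$ at $x^*$ is the device behind the variance bounds of [2], [3]. Related shifts of the objective appear in [10], [11].
- Writing a short step as an average involving a longer one is standard for averaged operators [12].
- Our potential is the Bregman distance of $\frac1{2\eta}\|\cdot\|^2-f$. The convexity of such differences is the basis of [13].

What we add is the way these are combined in Lemma 1.

## 3 Variance Reduced SGD

### 3.1 The VR-SGD Algorithm

Fix a learning rate $\eta>0$, an epoch length $m$ and a batch size $b$. Let $M=m$ (Option I) or $M=m-1\ge1$ (Option II).

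> **Algorithm 1 (VR-SGD [1]).** Start from $x^1_0=\tilde x^0\in\operatorname{dom}g$. For $s=1,\dots,S$:
>
> 1. For $k=0,\dots,m-1$, draw a fresh uniform subset $I$ of size $b$ and set
> $$v=\nabla f_I(x^s_k)-\nabla f_I(\tilde x^{s-1})+\nabla f(\tilde x^{s-1}),$$
> $$x^s_{k+1}=\arg\min_u\Big\{g(u)+\langle v,u\rangle+\frac1{2\eta}\|u-x^s_k\|^2\Big\}.\tag{4}$$
> 2. Set $\tilde x^s=\frac1M\sum_{k=1}^Mx^s_k$ and $x^{s+1}_0=x^s_m$.
>
> Output $\hat x^S$, whichever of $\tilde x^S$ and $\frac1S\sum_{s=1}^S\tilde x^s$ has the smaller value of $F$.

For smooth $g$, [1] uses the step $x^s_k-\eta[v+\nabla g(x^s_k)]$. This is exactly (4) for the components $f_i+g$ and the regularizer $0$. As in Section 4.1.1 of [1], $L$ then refers to these components. It therefore suffices to analyze (4).

### 3.2 The Guarantees of Shang et al.

Write

$$\beta=\frac1{L\eta},\qquad R=\|\tilde x^0-x^*\|,\qquad\Delta_s=\mathbb E F(\tilde x^s)-F(x^*).$$

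Under Assumption 1, the result of [1] is

$$\mathbb EF(\hat x^S)-F(x^*)\le\frac{2\delta(m+1)\Delta_0+\frac12\beta(\beta-1)LR^2}{DS},\tag{5}$$

provided that $D>0$. The constant $D$ depends on the option:

- For Option I, $D=(\beta-1-4\delta)m$ [1, Theorems 2, 3 and 6].
- For Option II with $b=1$, $D=(\beta-1)(m-1)-4m+2$ [1, Theorem 1 and Corollary 4].

The strongly convex result of [1] has one more hypothesis.

**Assumption 3.** There is a constant $c>0$ such that $\mathbb EF(x^s_0)-F(x^*)\le c\Delta_{s-1}$ for $s=1,\dots,S$.

Under Assumptions 1–3, with $b=1$ and $\eta<1/(3L)$, Theorems 4 and 7 of [1] give

$$\mathbb EF(\hat x^S)-F(x^*)\le\left(\frac{2L\eta(m+c)}{M(1-3L\eta)}+\frac{c(1-L\eta)}{\mu\eta M(1-3L\eta)}\right)^{S}\Delta_0.\tag{6}$$

### 3.3 Reduction to a Common Minimizer

Translate so that $x^*=0$, and make the replacements

$$f_i(x)\leftarrow f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle,\qquad g(x)\leftarrow g(x)-g(0)+\langle\nabla f(0),x\rangle,$$

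where the right-hand sides refer to the original functions. Then $F$ changes by a constant. The vector $v$ loses $\nabla f(0)$ and the slope of $g$ gains it, so (4) produces the same iterates. Assumptions 1–3 are preserved.

The new $f_i$ are nonnegative by convexity. The new $g$ is nonnegative by the optimality condition $-\nabla f(0)\in\partial g(0)$. Without loss of generality, we therefore assume from now on that

$$x^*=0,\qquad f_i\ge f_i(0)=0\ \text{ for all }i,\qquad g\ge g(0)=0.\tag{7}$$

In particular $0\le f\le F$, and $F$ is itself the objective gap.

## 4 Algorithm Analysis

This section states the results and compares them with (5) and (6). The proofs are in Appendices A and B. Throughout, $0<\eta<1/L$, which holds in every case of Section 3.2. Define

$$V(x)=\frac{\|x\|^2}{2\eta}-f(x),\qquad\theta=\frac{\delta L\eta}{1-L\eta}=\frac\delta{\beta-1}.$$

### 4.1 Convergence Properties: Non-strongly Convex

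**Lemma 1 (One step).** *Under Assumption 1 and (7), we have $0\le V(x)\le\|x\|^2/(2\eta)$ for all $x$. If $x^+$ is obtained from $x$ by the step (4) with snapshot $\tilde x$, then*

$$\mathbb E_I\big[V(x^+)+F(x^+)\big]\le V(x)+\theta F(\tilde x).\tag{8}$$

The potential is chosen so that $V+F=\frac1{2\eta}\|\cdot\|^2+g$. The left side of (8) thus does not involve $f$, and $f(x^+)$ never has to be compared with $f(x)$. Summing (8) gives the following theorem.

**Theorem 1 (Convex objectives).** *Under Assumption 1, if $\theta m<M$, then*

$$\mathbb EF(\hat x^S)-F(x^*)\le\frac{\theta m\Delta_0+R^2/(2\eta)}{(M-\theta m)S}=\frac{\delta m\Delta_0+\frac12\beta(\beta-1)LR^2}{[(\beta-1)M-\delta m]\,S}.\tag{9}$$

This implies (5). The last numerator in (9) is at most the one in (5). The bracket in the denominator equals $D+3\delta m$ for Option I, and $D+3m-2$ for Option II with $b=1$. It is therefore at least $D$, which also shows that $D>0$ implies $\theta m<M$.

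For Option I with $b=1$, Theorem 1 requires $\eta<1/(2L)$, whereas (5) requires $\eta<1/(5L)$.

### 4.2 Convergence Properties: Strongly Convex

**Theorem 2 (Strongly convex objectives).** *Let Assumptions 1 and 2 hold.*

*(a) If Assumption 3 also holds, then*

$$\mathbb EF(\hat x^S)-F(x^*)\le\Big(\frac{\theta m}M+\frac c{\mu\eta M}\Big)^S\Delta_0.$$

*(b) Without Assumption 3, suppose that $\theta m<M$. Choose $r\in(0,1)$ with $\theta m\le r^2M$, and let $\rho=r+(1-r)(1+\mu\eta)^{-m}<1$. Then*

$$\mathbb EF(\hat x^S)-F(x^*)\le\Big(1+\frac1{r\mu\eta M}\Big)\rho^S\Delta_0.$$

For $b=1$ we have $\theta=L\eta/(1-L\eta)$. When $\eta<1/(3L)$, each of the two terms of the rate in (a) is smaller than the corresponding term in (6). Hence (a) implies (6). Part (b) goes beyond [1] and is not needed to recover its results.

### 4.3 Complexity Analysis

Take Option I with $b=1$, $m=n$ and $\eta=1/(5L)$. Then $\theta=1/4$, and Theorem 2(b) applies with $r=1/2$. Bernoulli's inequality gives $1/(1-\rho)\le2+10L/(\mu n)$. An epoch costs $3n$ component gradients, so an expected gap of $\epsilon\le\Delta_0/2$ is reached after

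$$\mathcal O\Big(\Big(n+\frac L\mu\Big)\log\frac{(1+L/(\mu n))\Delta_0}{\epsilon}\Big)$$

gradient evaluations. The learning rate, epoch length and snapshot weights do not depend on $\mu$.

## 5 Conclusions

VR-SGD is unaffected when affine terms are moved between the components and the regularizer, so all of them may be assumed to share a minimizer. One inequality then gives both the sublinear and the linear guarantees of [1], with better constants and a wider range of learning rates. Like [1], this analysis does not cover the single-sample learning rates near $1/L$ used in the experiments there.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $h$ be any of $f_i$, $f_I$ or $f$. By (7), $h(0)=0$ and $\nabla h(0)=0$. Applying (2) to the points $0$ and $x$, in both orders, gives

$$\|\nabla h(x)\|^2\le2Lh(x),\qquad\Big\|x-\frac1L\nabla h(x)\Big\|^2\le\|x\|^2-\frac2Lh(x).\tag{10}$$

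By (7) and the second inequality, $0\le f(x)\le\frac L2\|x\|^2$. Since $\eta<1/L$, the bounds on $V$ follow.

*The proximal step.* Put $y=x-\eta v$. Optimality in (4) means that $y-x^+\in\eta\,\partial g(x^+)$. Since $g(0)=0$,

$$\eta g(x^+)\le\langle y-x^+,x^+\rangle\le\tfrac12\|y\|^2-\tfrac12\|x^+\|^2.$$

Equivalently,

$$V(x^+)+F(x^+)\le\frac{\|y\|^2}{2\eta}.\tag{11}$$

*The gradient step.* Put $t=L\eta\in(0,1)$ and $e=\nabla f_I(\tilde x)-\nabla f(\tilde x)$. Then $\mathbb E_Ie=0$. By (3) and the first inequality in (10), $\mathbb E_I\|e\|^2\le2\delta Lf(\tilde x)\le2\delta LF(\tilde x)$. Now write

$$y=t\Big(x-\frac1L\nabla f_I(x)\Big)+(1-t)\Big(x+\frac{\eta}{1-t}\,e\Big).$$

Convexity of $\|\cdot\|^2$ and the second inequality in (10) give

$$\begin{aligned}\mathbb E_I\|y\|^2&\le t\Big(\|x\|^2-\frac2Lf(x)\Big)+(1-t)\|x\|^2+\frac{\eta^2}{1-t}\,\mathbb E_I\|e\|^2\\&\le\|x\|^2-2\eta f(x)+2\eta\theta F(\tilde x).\end{aligned}$$

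Dividing by $2\eta$ and using (11) proves (8). ∎

**Proof of Theorem 1.** Let $V_s=\mathbb EV(x^{s+1}_0)$, so that $V_0\le R^2/(2\eta)$. Take full expectations in (8) and sum over epoch $s$. Since $F$ is convex and nonnegative, $MF(\tilde x^s)\le\sum_{k=1}^mF(x^s_k)$ under either option. Hence

$$V_s+M\Delta_s\le V_{s-1}+\theta m\Delta_{s-1}.\tag{12}$$

Summing over $s=1,\dots,S$ and discarding $V_S+\theta m\Delta_S\ge0$ gives

$$(M-\theta m)\sum_{s=1}^S\Delta_s\le V_0+\theta m\Delta_0.$$

The output rule and convexity give $F(\hat x^S)\le\frac1S\sum_{s=1}^SF(\tilde x^s)$, and (9) follows. ∎

## Appendix B: Proof of Theorem 2

The output rule gives $\mathbb EF(\hat x^S)\le\Delta_S$, so it suffices to bound $\Delta_S$. The derivation of (12) did not use the condition $\theta m<M$. Assumption 2 and Lemma 1 give

$$F(x)\ge\frac\mu2\|x\|^2\ge\mu\eta V(x).\tag{13}$$

**(a)** By (13) and Assumption 3, $V_{s-1}\le c\Delta_{s-1}/(\mu\eta)$. Since $V_s\ge0$, inequality (12) yields

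$$M\Delta_s\le\Big(\theta m+\frac c{\mu\eta}\Big)\Delta_{s-1}.$$

Iterating over $s$ proves (a).

**(b)** By (13) and (8),

$$(1+\mu\eta)\,\mathbb EV(x^s_{k+1})\le\mathbb EV(x^s_k)+\theta\Delta_{s-1}.$$

Iterating over the epoch gives

$$V_s\le(1+\mu\eta)^{-m}V_{s-1}+\theta m\Delta_{s-1}.\tag{14}$$

Add $r$ times (12) to $1-r$ times (14). Because $\theta m\le r^2M\le\rho rM$,

$$V_s+rM\Delta_s\le\rho V_{s-1}+\theta m\Delta_{s-1}\le\rho\,(V_{s-1}+rM\Delta_{s-1}).$$

Thus $rM\Delta_S\le\rho^S(V_0+rM\Delta_0)$. Finally $V_0\le\Delta_0/(\mu\eta)$ by (13), which proves (b). ∎

## Appendix C: Convexity of the Components

This example is not used in the proofs. It shows that (5) fails for non-convex components, even when $F$ is strongly convex.

Take $d=1$, $n=2$, $b=1$, $g=0$ and $f_{1,2}(x)=(0.01\pm1)x^2/2$, so that $F(x)=0.005x^2$ and $L=1.01$. Let $\eta=0.1$ and $\tilde x^0=1$. Then $\beta>9$, so for $S=1$ the right side of (5) stays bounded as $m\to\infty$.

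The differences $u_k=x^1_k-1$ satisfy $u_0=0$ and

$$u_{k+1}=(0.999\pm0.1)u_k-0.001,$$

with independent fair signs. Hence $\mathbb Eu_k\le0$, $u_1\ne0$ and $\mathbb Eu_{k+1}^2\ge1.008\,\mathbb Eu_k^2$. Conditioning on all signs before the one that produces $x^1_M$ gives

$$\mathbb E\big[(\tilde x^1)^2\big]\ge\frac{0.01\,\mathbb Eu_{M-1}^2}{M^2}.$$

Since $\hat x^1=\tilde x^1$, the left side of (5) tends to infinity with $m$.
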